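# Vanishing Angles in ReLU Networks: A Short Proof of the Finite Width Mean and Variance Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep ReLU network with random weights sends different inputs to nearly parallel vectors. Jakub and Nica quantified this by computing the mean and variance of $\ln\sin^2$ of the angle after one layer of width $n$, up to an error $\mathcal O(n^{-2})$. We give a short, self-contained proof of their theorem. One Gram–Schmidt step turns the logarithm into a constant plus a fixed function of an average of independent vectors. Both formulas are then read off from one Taylor expansion, without double sums or tables of index patterns. The proof also controls the singularity of the logarithm and gives an error that is uniform as the incoming angle tends to zero. Finally, we obtain their explicit formula for the mixed ReLU moments by a direct induction.

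## 1. Introduction

Depth makes a neural network expressive, but on initialization it also makes the network lose track of its input. In a fully connected ReLU network, the angle between the representations of two inputs drifts towards zero from layer to layer. At infinite width this drift is deterministic and is governed by the kernel of Cho and Saul (2009); see Hayou et al. (2019). At finite width each layer adds a small bias and a small fluctuation, and these accumulate with depth (Li et al., 2022).

Jakub and Nica (2024) found formulas for this bias and fluctuation on a logarithmic scale, by means of combinatorial expansions. The purpose of this article is to prove their formulas without those expansions.

### 1.1 Main Result for the Angle $\theta_\ell$

Let $\theta_\ell$ be the angle between the representations of two inputs in layer $\ell$, and let $n$ be the number of neurons in the next layer (see Table 1). This $n$ is written $n_\ell$ in Jakub and Nica's theorem. With $\varphi(x)=\max\{x,0\}$, define
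$$J_{a,b}(\theta):=\mathbf E[\varphi^a(G)\varphi^b(\hat G)],$$
where $G,\hat G$ are jointly Gaussian and standard, with correlation $\cos\theta$.

One convention is unavoidable. With positive probability the two new representations are linearly dependent, and then $\ln\sin^2\theta_{\ell+1}$ is undefined or $-\infty$. The second possibility was pointed out by Matzberger and Prochno (2026, Section 1.2). We therefore take moments on the event where the logarithm is a real number,
$$\mathcal E:=\{\text{the two representations in layer }\ell+1\text{ are linearly independent}\}.$$
For $\theta_\ell>0$, its complement has probability at most $(n+2)2^{-n}$ (Remark 1).

**Theorem 1 (Mean and variance; Jakub and Nica, 2024, Theorem 1).** *Let $0<\theta\le\pi$. As $n\to\infty$,*
$$
\begin{aligned}
\mathbf E[\ln\sin^2\theta_{\ell+1}\mid\theta_\ell=\theta,\ \mathcal E]&=\mu(\theta,n)+\mathcal O(n^{-2}),\\
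\mathbf{Var}[\ln\sin^2\theta_{\ell+1}\mid\theta_\ell=\theta,\ \mathcal E]&=\sigma^2(\theta,n)+\mathcal O(n^{-2}),
\end{aligned}
$$
*where*
$$
\begin{aligned}
\mu(\theta,n)&:=\ln\frac{(n-1)s^2}{m}+\frac{4n(J_{2,2}+1)}{m^2}-\frac{4nA}{(n-1)^2s^4},\\
\sigma^2(\theta,n)&:=\frac{8n(J_{2,2}+1)}{m^2}+\frac{8nA}{(n-1)^2s^4}-\frac{16nB}{m(n-1)s^2}.
\end{aligned}
$$
*Here $J_{a,b}=J_{a,b}(\theta)$, $s:=(1-4J_{1,1}^2)^{1/2}$, $m:=n-1+4J_{2,2}$, and*
$$
\begin{aligned}
A&:=8J_{1,1}^2J_{2,2}-8J_{1,1}^4+4J_{1,1}^2-8J_{1,1}J_{3,1}+J_{2,2}+1,\\
B&:=2J_{1,1}^2-4J_{1,1}J_{3,1}+J_{2,2}+1.
\end{aligned}
$$
*Moreover, both error terms are uniform over $0<\theta\le\pi/2$.*

The last assertion is not part of the original statement. It covers every nonzero angle that can occur in a hidden layer, since hidden representations have nonnegative entries. It matters in deep networks, where $\theta_\ell$ becomes very small while the width stays fixed.

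#### 1.1.1 Comparison to Earlier Work

The only earlier proof we know is that of Jakub and Nica. They write $\sin^2\theta_{\ell+1}$ as a ratio of two double sums over pairs of neurons and expand the logarithm of each. The summands are dependent, so the two variances and the covariance each require a table of index patterns. The third and fourth moments require a further count of overlapping pairs.

We expand in single sums, whose summands are independent. Every coefficient is then a moment of one neuron, and one lemma treats both the mean and the variance. The long polynomials $A$ and $B$ turn out to be a rescaled variance and covariance. We also supply a step that the earlier argument omits. Its remainder bound $\ln(1+x)-x+x^2/2=\mathcal O(x^3)$ fails near $x=-1$, and our Lemma 2 controls that region.

The reduction to correlated Gaussian pairs is standard and is also Jakub and Nica's starting point. Closest to our method is the work of Li et al. (2022, Section 2.3), who use the fluctuations of the Gram matrix to obtain an approximate recursion for $\cos\theta_\ell$. Li and Nica (2024) develop this into a diffusion limit.

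Our Lemma 1 is a version of the classical delta method for moments (Cramér, 1946, Section 27.7; Oehlert, 1992). The usual boundedness or growth hypotheses exclude the logarithm, so we prove the version we need. Our Gram–Schmidt step is the least squares identity expressing $1-R^2$ as a residual sum of squares divided by a total sum of squares.

### 1.2 Outline

Section 2 proves Theorem 1, using two short lemmas proved in Appendix A. Section 3 is independent of this and, together with Appendix B, reproves Jakub and Nica's second main result, the explicit formula for $J_{a,b}$. None of the cited results is used as a step in the proofs.

## 2. One ReLU Layer on Initialization

| Symbol | Definition |
|---|---|
| $W^{\ell+1}$ | Weight matrix with $n$ rows and iid $\mathcal N(0,1)$ entries, independent of earlier layers |
| $h^\ell(x)$ | Representation of $x$: $h^0(x)=x$ and $h^{\ell+1}(x)=\varphi(\gamma_\ell W^{\ell+1}h^\ell(x))$, with constants $\gamma_\ell>0$ |
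| $\theta_\ell$ | Angle between $h^\ell(x_\alpha)$ and $h^\ell(x_\beta)$ |
| $X,\ Y$ | $X:=\sqrt2\,\varphi(G)$ and $Y:=\sqrt2\,\varphi(\hat G)$ |
| $c,\ s$ | $c:=\mathbf E[XY]=2J_{1,1}$ and $s=\sqrt{1-c^2}$ |
| $U$ | Normalized residual $U:=(Y-cX)/s$ |
| $S,\ T$ | $S:=X^2+Y^2$ and $T:=X^2+U^2$ |
| $\overline{F}$ | Average $\frac1n\sum_{i=1}^nF_i$ over the neurons |

*Table 1: Notation. The constants $\gamma_\ell$, such as those of He initialization, have no effect on angles.*

Condition on the first $\ell$ layers, with $\theta_\ell=\theta$. Take the inner products of the $i$-th row of $W^{\ell+1}$ with the unit vectors along $h^\ell(x_\alpha)$ and $h^\ell(x_\beta)$. This gives independent copies $(G_i,\hat G_i)$ of $(G,\hat G)$. Since $\varphi$ is positively homogeneous, $\theta_{\ell+1}$ is the angle between $(X_i)_{i\le n}$ and $(Y_i)_{i\le n}$.

We have $\mathbf E X^2=\mathbf EY^2=1$ and $\mathbf EX^4=\mathbf EY^4=6$. Also $c\ge0$ and $2(1-c)=\mathbf E(X-Y)^2>0$, so $s>0$. By construction $\mathbf EU^2=1$ and $\mathbf E[XU]=0$. Hence
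$$\xi:=(U^2-1,\ Y^2-1,\ XU,\ X^2-1)$$
is centred and has finite moments of all orders. Put $Z:=\overline\xi$.

Substituting $Y=cX+sU$ in the numerator below gives, on $\mathcal E$, the identity on which the proof rests:
$$
\sin^2\theta_{\ell+1}
=\frac{\overline{X^2}\;\overline{Y^2}-(\overline{XY})^2}{\overline{X^2}\;\overline{Y^2}}
=s^2\,\frac{\overline{U^2}-(\overline{XU})^2/\,\overline{X^2}}{\overline{Y^2}}.\tag{1}
$$
Define $L:=\ln(\sin^2\theta_{\ell+1}/s^2)$ on $\mathcal E$, and $L:=0$ otherwise. If $\|Z\|\le\frac14$, both vectors are nonzero and the right side of (1) is positive. In that case $\mathcal E$ holds and $L=f(Z)$, where
$$
\begin{aligned}
f(z)&:=\ln\Big(1+z_1-\frac{z_3^2}{1+z_4}\Big)-\ln(1+z_2)\\
&\phantom{:}=(z_1-z_2)+\tfrac12\big(z_2^2-z_1^2-2z_3^2\big)+\mathcal O(\|z\|^3).
\end{aligned}\tag{2}
$$
Note that $f$ depends on neither $\theta$ nor $n$. The following two lemmas justify taking expectations in (2).

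**Lemma 1 (Smooth functions of an average).** *Let $Z$ be the average of $n$ independent copies of a centred vector $\xi\in\mathbb R^4$ with $\mathbf E\|\xi\|^{12}\le K$. Let $g$ be smooth on a neighbourhood of the ball $\|z\|\le\frac14$, and let $g_2$ be the quadratic term of its Taylor expansion at $0$. Suppose that a random variable $H$ equals $g(Z)$ whenever $\|Z\|\le\frac14$, and that $\mathbf EH^2\le Kn^2$. Then*
$$\mathbf EH=g(0)+\frac{\mathbf E\,g_2(\xi)}n+\mathcal O(n^{-2}),$$
*with a constant depending only on $g$ and $K$.*

**Lemma 2 (A crude bound on the logarithm).** *We have $\mathbf EL^4=\mathcal O(n^2)$. For $\theta<\pi$, the constant depends only on upper bounds for $\mathbf EU^8$ and $|\ln(s/\sin\theta)|$.*

By Lemma 2, we may apply Lemma 1 with $(H,g)$ equal to $(1_{\mathcal E},1)$, $(L,f)$ or $(L^2,f^2)$. The first choice gives $\mathbf P(\mathcal E)=1+\mathcal O(n^{-2})$. Conditioning on $\mathcal E$ just divides $\mathbf EL$ and $\mathbf EL^2$ by this probability.

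### 2.1 Expected Value

The quadratic term in (2) satisfies
$$\mathbf Ef_2(\xi)=\tfrac12\big(6-\mathbf EU^4-2\mathbf E[X^2U^2]\big)=6-\tfrac12\mathbf ET^2=4-\tfrac12\mathbf{Var}\,T,$$
because $\mathbf ET=2$. Lemma 1 with $(H,g)=(L,f)$ therefore gives
$$\mathbf E[\ln\sin^2\theta_{\ell+1}\mid\mathcal E]=\ln s^2+\frac{8-\mathbf{Var}\,T}{2n}+\mathcal O(n^{-2}).\tag{3}$$

### 2.2 Variance

The quadratic term of $f^2$ is $(z_1-z_2)^2$, and $\xi_1-\xi_2=T-S$. Apply Lemma 1 with $(H,g)=(L^2,f^2)$ and subtract $\mathbf E[L\mid\mathcal E]^2$, which is $\mathcal O(n^{-2})$ by (3). This gives
$$\mathbf{Var}[\ln\sin^2\theta_{\ell+1}\mid\mathcal E]=\frac{\mathbf{Var}(T-S)}n+\mathcal O(n^{-2}).\tag{4}$$

### 2.3 Translation into J Functions – Proof of Theorem 1

It remains to recognize (3) and (4) as $\mu$ and $\sigma^2$. From $\mathbf E[X^2Y^2]=4J_{2,2}$ and $\mathbf E[X^3Y]=\mathbf E[XY^3]=4J_{3,1}$ we get
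$$\mathbf{Var}\,S=8(J_{2,2}+1),\quad \mathbf{Cov}(S,XY)=8J_{3,1}-4J_{1,1},\quad \mathbf{Var}(XY)=4J_{2,2}-4J_{1,1}^2.$$
Since $s^2T=S-4J_{1,1}XY$, bilinearity gives
$$s^4\,\mathbf{Var}\,T=8A,\qquad s^2\,\mathbf{Cov}(S,T)=8B.$$
The functions in Theorem 1 are thus exactly
$$\mu=\ln s^2+\ln\frac{n-1}m+\frac{n\,\mathbf{Var}\,S}{2m^2}-\frac{n\,\mathbf{Var}\,T}{2(n-1)^2},\qquad
\sigma^2=n\,\mathbf{Var}\Big(\frac T{n-1}-\frac Sm\Big).$$
As $0\le4J_{2,2}\le6$, both $1/m$ and $1/(n-1)$ equal $1/n+\mathcal O(n^{-2})$, and $\ln\frac{n-1}m=-4J_{2,2}/n+\mathcal O(n^{-2})$. Using $\frac12\mathbf{Var}\,S=4J_{2,2}+4$, we see that $\mu$ and $\sigma^2$ agree with (3) and (4) up to $\mathcal O(n^{-2})$.

The constants in this argument depend on $\theta$ only through upper bounds for $\mathbf EU^{24}$ and, when $\theta<\pi$, for $|\ln(s/\sin\theta)|$. Both are bounded on $(0,\pi/2]$ by Appendix A.3, which gives the uniformity. ∎

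## 3. Explicit Formula for the J Functions

### 3.1 Statement of the Result

Extend $J_{a,b}$ to $a=0$ or $b=0$ by setting $\varphi^0(x):=1\{x>0\}$, and write $(b)_k:=b(b-1)\cdots(b-k+1)$. When $a=k+2j$ with integers $j,k\ge0$, define the Bessel numbers and their companions by
$$P(a,k):=\frac{a!}{k!\,j!\,2^j},\qquad Q(a,k):=\frac{(k+j)!}{k!\,2^j}\sum_{i=0}^j\binom{a+1}i.$$
For all other integer pairs, set $P(a,k)=Q(a,k)=0$.

**Theorem 2 (Explicit formula for $J_{a,b}$; Jakub and Nica, 2024).** *For $1\le a\le b$,*
$$
\begin{aligned}
J_{a,b}={}&\sum_{\substack{0<i\le a\\ i\text{ even}}}(b)_{a-i}(\cos\theta)^{a-i}\big(P(a,a-i)-Q(a-1,a-1-i)\big)J_{0,b-a+i}\\
&+\sum_{\substack{0<i\le a\\ i\text{ odd}}}(b)_{a-i}(\cos\theta)^{a-i}\,Q(a-1,a-i)\,J_{1,b-a+i}.
\end{aligned}
$$

We start from the same recurrence as Jakub and Nica. A single induction replaces their weighted graphs, auxiliary recursion and path bijections.

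### 3.2 Solving the Recurrence – Proof of Theorem 2

Write $\hat G=G\cos\theta+N\sin\theta$, with $N$ standard Gaussian and independent of $G$. For $a\ge2$, $b\ge1$ and fixed $N$, the function $F(x)=\varphi^{a-1}(x)\varphi^b(x\cos\theta+N\sin\theta)$ is locally Lipschitz, and $F,F'$ grow at most polynomially. Ordinary integration by parts gives $\mathbf E[GF(G)]=\mathbf E[F'(G)]$, that is,
$$J_{a,b}=(a-1)J_{a-2,b}+b\cos\theta\,J_{a-1,b-1}.\tag{5}$$

Put $p_{a,k}:=P(a,k)-Q(a-1,k-1)$ and $q_{a,k}:=Q(a-1,k)$. Both vanish unless $0\le k\le a$. By Appendix B, both satisfy
$$r_{a,k}=(a-1)\,r_{a-2,k}+r_{a-1,k-1}\qquad(a\ge2,\ k\in\mathbb Z).\tag{6}$$
We claim that for $0\le a\le b$,
$$J_{a,b}=\sum_{k=0}^a(b)_k(\cos\theta)^k\big(p_{a,k}J_{0,b-k}+q_{a,k}J_{1,b-k}\big).\tag{7}$$
For $a=0$ and $a=1$, the only nonzero coefficients are $p_{0,0}=1$ and $q_{1,0}=1$, so (7) holds. For $a\ge2$, insert the induction hypothesis into (5) and use $b\,(b-1)_{k-1}=(b)_k$. The coefficients then combine by (6) to give (7).

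Finally, put $k=a-i$. The coefficient $p_{a,a-i}$ vanishes for odd $i$, the coefficient $q_{a,a-i}$ vanishes for even $i$, and $p_{a,a}=0$ for $a\ge1$. This is the stated formula. ∎

## Appendix A.

### A.1 Smooth Functions of an Average – Proof of Lemma 1

A monomial of degree $k\le12$ in $Z$ is $n^{-k}$ times a sum over $k$ sample indices. A term in which some index occurs exactly once has mean zero. The other terms have at most $\lfloor k/2\rfloor$ distinct indices, so there are $\mathcal O(n^{\lfloor k/2\rfloor})$ of them. By Hölder's inequality, each has mean at most $\mathbf E\|\xi\|^k$ in absolute value. Hence a homogeneous polynomial of degree $k$ in $Z$ has mean $\mathcal O(n^{-\lceil k/2\rceil})$.

Let $g_{\le3}$ be the cubic Taylor polynomial of $g$. Since $\mathbf EZ=0$ and $\mathbf E[ZZ^\top]=\mathbf E[\xi\xi^\top]/n$, the case $k=3$ gives
$$\mathbf E\,g_{\le3}(Z)=g(0)+\frac{\mathbf E\,g_2(\xi)}n+\mathcal O(n^{-2}).$$
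For a constant $C$ depending only on $g$, we always have
$$|H-g_{\le3}(Z)|\le C\|Z\|^4+|H|\,(4\|Z\|)^6.$$
When $\|Z\|\le\frac14$, this is Taylor's theorem. Otherwise it holds because $|g_{\le3}(Z)|\le C\|Z\|^4$ and $4\|Z\|>1$. By Cauchy–Schwarz and the cases $k=4$ and $k=12$, the right side has mean
$$\mathcal O(n^{-2})+(Kn^2)^{1/2}\,\mathcal O(n^{-3})=\mathcal O(n^{-2}).\qquad∎$$

### A.2 A Crude Bound on the Logarithm – Proof of Lemma 2

If $\theta=\pi$, the two vectors have disjoint supports and $s=1$, so $L=0$. Let $\theta<\pi$ and write $\hat G_i=G_i\cos\theta+N_i\sin\theta$, with all $G_i,N_i$ independent standard Gaussians. For $i<j$,
$$G_i\hat G_j-G_j\hat G_i=\sin\theta\,\sqrt{G_i^2+G_j^2}\;V_{ij},\qquad V_{ij}:=\frac{G_iN_j-G_jN_i}{\sqrt{G_i^2+G_j^2}}.\tag{8}$$
Conditioning on $G_i,G_j$ shows that $V_{ij}$ is standard Gaussian. Let $\Lambda$ be the maximum of $\big|\ln|\Gamma|\big|$ as $\Gamma$ runs over all the variables $G_i,\hat G_i,V_{ij}$. There are at most $2n^2$ of them, so
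$$\mathbf E\Lambda^4\le2n^2\,\mathbf E(\ln|G|)^4=\mathcal O(n^2).$$

On $\mathcal E$, some minor $\varphi(G_i)\varphi(\hat G_j)-\varphi(G_j)\varphi(\hat G_i)$ is nonzero. It equals $G_i\hat G_j$, or $-G_j\hat G_i$, or the difference in (8). In each case its absolute value is at least $e^{-2\Lambda}\sin\theta$.

This absolute value is the area of a coordinate projection of the parallelogram spanned by $(\varphi(G_i))_i$ and $(\varphi(\hat G_i))_i$. The sides of that parallelogram have length at most $\sqrt n\,e^\Lambda$, so
$$e^{-2\Lambda}\sin\theta\le n\,e^{2\Lambda}\sin\theta_{\ell+1}.$$
In the other direction, some $Y_i$ is nonzero on $\mathcal E$, so (1) gives
$$e^L\le\overline{U^2}\big/\overline{Y^2}\le n\,e^{2\Lambda}\,\overline{U^2}.$$
Taking logarithms in these two bounds and using $\ln t\le t$, we obtain
$$|L|\le2|\ln(s/\sin\theta)|+2\ln n+8\Lambda+\overline{U^2}.$$
The lemma follows, since $\mathbf E\big[(\overline{U^2})^4\big]\le\mathbf EU^8$ by Jensen's inequality. ∎

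**Remark 1.** Nonzero parallel vectors have the same support. By (8), for our two vectors such a common support almost surely has just one element. So, up to a null set, $\mathcal E$ can fail only if $(Y_i)_i=0$ or $(X_i)_i$ has at most one nonzero entry. This gives $\mathbf P(\mathcal E^c)\le(n+2)2^{-n}$. For fixed $\theta$, the two expansions in Theorem 1 therefore also hold without conditioning on $\mathcal E$, if the logarithm is assigned any fixed real value on $\mathcal E^c$.

### A.3 Uniformity in the Angle

This subsection is needed only for the last sentence of Theorem 1. Let $d:=2\sin(\theta/2)$, so that $(\hat G-G)/d$ is standard Gaussian. Let $D:=\varphi(\hat G)-\varphi(G)$. Then $\mathbf ED^2=1-c$ and $|D|\le|\hat G-G|$.

Since $x=\varphi(x)-\varphi(-x)$, the variable $\hat G-G$ is a difference of two variables distributed like $D$. Hence $d^2/4\le1-c\le d^2$. As $1-c\le s^2\le2(1-c)$, it follows that
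$$d/2\le s\le\sqrt2\,d.$$
For $\theta\le\pi/2$ we have $d/\sqrt2\le\sin\theta\le d$, and so $|\ln(s/\sin\theta)|\le\ln2$. Finally,
$$|U|=\frac{|\sqrt2\,D+(1-c)X|}{s}\le2\sqrt2\,\frac{|\hat G-G|}d+\sqrt2\,|G|,$$
which bounds every moment of $U$ independently of $\theta$. ∎

## Appendix B. Recurrences for the P and Q Numbers

Equation (6) follows by shifting indices in the two known identities
$$
\begin{aligned}
P(a,k)&=(a-1)P(a-2,k)+P(a-1,k-1),\\
Q(a,k)&=a\,Q(a-2,k)+Q(a-1,k-1),
\end{aligned}
$$
valid for $a\ge1$ and $k\in\mathbb Z$ (see Kreinin, 2016). We verify them for completeness. All terms vanish unless $a=k+2j$ with $j,k\ge0$. In that case the first identity, multiplied by $k!\,j!\,2^j/(a-1)!$, reads $a=2j+k$.

For the second, put $\Sigma_{a,j}:=\sum_{i=0}^j\binom ai$, with $\Sigma_{a,-1}=0$. After multiplication by $k!\,2^j/(k+j-1)!$, it reads
$$(k+j)\,\Sigma_{a+1,j}=2a\,\Sigma_{a-1,j-1}+k\,\Sigma_{a,j}.$$
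Pascal's rule gives $\Sigma_{a+1,j}=2\Sigma_{a,j}-\binom aj$ and $2\Sigma_{a-1,j-1}=\Sigma_{a,j}-\binom{a-1}j$. The multiples of $\Sigma_{a,j}$ cancel because $2(k+j)=a+k$. What remains is the standard identity $(a-j)\binom aj=a\binom{a-1}j$. ∎
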